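\documentclass[aps,pra,notitlepage,onecolumn]{revtex4-2}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\newcommand{\AND}{\textsc{and}}
\newcommand{\OR}{\textsc{or}}
\newcommand{\den}{\textsc{den}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Gate sets with a positive noise threshold:\\ a criterion for circuits and undecidability for formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine which finite gate sets, over an alphabet of any size $q$ and with constants available, support reliable computation by circuits under $q$-ary symmetric noise.
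The threshold is positive exactly when the noiseless gates can retract the alphabet onto two characters and compute \AND{} and \OR{} on them.
This condition can be tested in polynomial time from the truth tables.
When it fails, at every fixed error probability $0<\varepsilon\le(q-1)/q$, any $n$ wires forget all inputs beyond distance $O(\log n)$, however large the circuit.
For example, multiplication in a finite group has a positive threshold if and only if the group is not solvable.
We then show that formulas admit no effective criterion: it is undecidable whether a finite gate set has a positive threshold for formulas.
\end{abstract}

\maketitle

\section{Introduction}

Von Neumann's threshold theorem says that gates which fail with a small constant probability can still carry out arbitrarily long computations \cite{vN}.
A logarithmic overhead in size suffices \cite{DO,Pip85}.
Much of the later work asks how much noise can be tolerated.
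It includes upper bounds in terms of the fan-in \cite{Pip88,Feder,ES99} and exact thresholds for Boolean formulas \cite{HW,EP,ES03,Unger}.
Bounds for $q$-ary circuits appear in \cite{LLMS}.

Tan, Ho and Chuang \cite{THC} carried von Neumann's construction over to alphabets of size $q>2$.
They organize gate sets by the clones they generate, point out that non-universal clones need separate attention, and use spare characters to signal errors.
Their setting raises a question that comes before the value of any threshold: \emph{which gate sets have a positive threshold at all?}

For $q=2$ only seven clones contain the constants \cite{Post}, and they can be examined one at a time.
For $q>2$ there is no such finite list, and noiseless computing power is a poor guide.
As we shall see, a gate can be universal for a logical bit and still tolerate no noise.

Earlier answers concern special families.
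Tarasov characterized the unreliable two-input Boolean elements that permit arbitrarily reliable computation \cite{Tarasov}, and Alekhina and Barsukova treated complete ternary bases \cite{AB}.
Loss of information under arbitrarily weak noise is known for reversible circuits \cite{ABIN} and for several classes of cellular automata, including the \textsc{xor}, spreading and surjective rules \cite{MST,Taati,MT}.
These proofs use features of the family in question.

We answer the question for every finite gate set, with constants available; see Table~\ref{tab:summary}.
The answer involves a \emph{lattice retract}: two characters on which the gates can compute \AND{} and \OR, together with a one-input circuit that fixes both and sends every other character to one of them.

\begin{table}[h]
\caption{Existence of a positive threshold under symmetric noise, with constants available.}
\label{tab:summary}
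\begin{tabular}{|l|l|l|l|}
\hline
Gate set & Circuits & Formulas & Reference\\ \hline\hline
Boolean \textsc{nand} & yes & yes & \cite{vN,EP}\\ \hline
Ternary \den, \textsc{enand} & yes & yes & \cite{THC}\\ \hline
Any set without a lattice retract & no & no & Theorem~\ref{thm:circuits}\\ \hline
Sets with a lattice retract & yes & undecidable & Theorems~\ref{thm:circuits}, \ref{thm:formulas}\\ \hline
Multiplication in a finite group & iff not solvable & no & Corollary~\ref{cor:groups}, Lemma~\ref{lem:latin}\\ \hline
Addition mod $5$ and permutations & yes & no & Remark~\ref{rem:five}\\ \hline
\end{tabular}
\end{table}

For circuits (Theorem~\ref{thm:circuits}):
\begin{itemize}
\item We prove that the threshold is positive if and only if there is a lattice retract, and that this can be decided in polynomial time.
Sufficiency follows by classical methods.
The main contribution is necessity, which rules out every other way of using codes, error flags, fan-out or the noise itself.
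\item Without a lattice retract, we show that inputs at distance at least $D$ from a set $W$ of wires change its joint law by at most $C|W|e^{-cD}$, at every fixed noise strength $0<\varepsilon\le (q-1)/q$.
\end{itemize}
For formulas:
\begin{itemize}
\item We prove that the existence of a positive threshold is undecidable, when the alphabet and the gates are the input (Theorem~\ref{thm:formulas}).
\item We exhibit a universal gate set on five characters whose circuits tolerate noise and whose formulas tolerate none (Remark~\ref{rem:five}).
\end{itemize}

Our algebraic tool is the tame congruence theory of Hobby and McKenzie \cite{HM}, which has also been applied to the satisfiability of noiseless multivalued circuits \cite{IK}.
It reduces a gate set to a few local behaviors, and we find a mechanism of information loss for each.
The undecidability proof starts from probabilistic automata \cite{CL,Rote} and borrows the restart idea of Blondel and Tsitsiklis \cite{BT}.
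A different undecidable problem, whether a fixed quantum memory works at a given noise rate, appears in \cite{DM}.

Section~\ref{sec:defs} sets up the model.
Section~\ref{sec:circuits} treats circuits, Section~\ref{sec:formulas} treats formulas, and Section~\ref{sec:end} discusses what remains open.

\section{Definitions and Framework}
\label{sec:defs}

Let $A$ be an alphabet of $q\ge2$ characters, and let $F$ be a finite set of gates $A^j\to A$ with $j\ge1$.
An \emph{$F$-circuit} is a finite acyclic network of these gates.
Its \emph{wires} are its inputs and its gate outputs, and we identify a gate with its output wire.
Inputs are noiseless, may be read repeatedly, and may be set to constants.
In a \emph{formula}, each gate output is read at most once.
The \emph{distance} from a wire to a set $W$ of wires is the length of a shortest directed path to $W$.
We write $W_R$ for the set of wires at distance at most $R$.
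If $k\ge2$ bounds the fan-in, then $|W_R|\le k^{R+1}|W|$.

\begin{definition}[Polynomials and lattice retracts]
A \emph{polynomial} is a function computed by a noiseless $F$-circuit with constants.
The polynomials form a clone: they include the projections and are closed under composition.
A \emph{lattice retract} is a pair of distinct characters, renamed $0$ and $1$, such that
\begin{enumerate}[i)]
\item some unary polynomial $e$ has $e(0)=0$, $e(1)=1$ and $e(A)=\{0,1\}$; and
\item some binary polynomials restrict to \AND{} and \OR{} on $\{0,1\}$.
\end{enumerate}
\end{definition}

\begin{definition}[Noise]
Under \emph{symmetric noise of strength $\varepsilon$}, each gate independently outputs each incorrect character with probability $\varepsilon/(q-1)$.
We always assume $0<\varepsilon\le(q-1)/q$.

More generally, let $0<\eta\le1$ and let $\pi$ be a distribution of full support on $A$.
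Under \emph{reset noise}, each gate $v$ has an independent variable $\xi_v$, which equals a symbol $*$ with probability $1-\eta$ and is otherwise drawn from $\pi$.
If $\xi_v=*$, the value $X_v$ is computed correctly from the predecessors of $v$.
Otherwise $v$ is \emph{reset} and $X_v=\xi_v$.
Symmetric noise is the case of uniform $\pi$ and $\eta=q\varepsilon/(q-1)$.
A \emph{run} is a choice of the inputs and of all the $\xi_v$.
\end{definition}

We use a weak notion of reliability, following \cite{Unger}, which strengthens the negative results.

\begin{definition}[Reliable computation]
$F$-circuits \emph{compute reliably} at noise $\varepsilon$ if there are $\Delta>0$ and words $u_0,u_1$ of equal length over $A$ with the following property.
For every Boolean function $f$ there are a circuit, an output wire $w$ and a set $S\subseteq A$ such that, when each input bit $b$ is supplied as $u_b$,
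\[
\Pr[X_w\in S\mid x]\ge\Pr[X_w\in S\mid x']+\Delta\qquad\text{whenever } f(x)=1,\ f(x')=0 .
\]
The \emph{threshold is positive} if this holds for all sufficiently small $\varepsilon>0$.
The same terms apply to formulas.
\end{definition}

\begin{definition}[Forgetfulness]
$F$-circuits are \emph{forgetful} under a given noise if there are $C,c>0$ such that the following holds for every circuit, every set $W$ of wires and every $D\ge0$.
If two input assignments agree at distance less than $D$ from $W$, then the two laws of $X_W=(X_w)_{w\in W}$ are within $C|W|e^{-cD}$ in total variation.
For formulas we require this with $W$ consisting of the output wire.
\end{definition}

Forgetfulness excludes reliable computation.
Indeed, in a circuit for the parity of more than $k^{D+1}$ bits, some bit has no input wire within distance $D$ of the output.
Hence $\Delta\le Ce^{-cD}$ for every $D$.

\section{Reliable computation by circuits}
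\label{sec:circuits}

This section proves the following classification.

\begin{theorem}
\label{thm:circuits}
Let $F$ be a finite gate set on $q\ge2$ characters, with constants available.
\begin{enumerate}[i)]
\item If $F$ has a lattice retract, then $F$-circuits have a positive threshold.
More precisely, for sufficiently small $\varepsilon$, every Boolean function with an $\{\AND,\OR,\textsc{not}\}$-circuit of fan-in two and size $s\ge2$ is computed with error $O(\varepsilon)$ by $O(s\log s)$ noisy gates, each input bit $b$ being supplied as $(b,\neg b)$.
\item If $F$ has no lattice retract, then $F$-circuits are forgetful under every reset noise.
In particular, they compute reliably at no $\varepsilon\in(0,(q-1)/q]$.
\item Which case holds can be decided in time polynomial in the size of the truth tables of $F$.
\end{enumerate}
\end{theorem}

Section~\ref{ssec:retracts} proves parts i) and iii).
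Part ii) is proved by induction on the alphabet size.
We merge some characters, so that the merged circuit is forgetful by induction, and show that the missing detail can be recovered locally.
Sections~\ref{ssec:structure} and \ref{ssec:conditioning} set this up, Sections~\ref{ssec:abelian}--\ref{ssec:nonabelian} carry out the recovery, and Section~\ref{ssec:proof1} completes the induction.

\subsection{Lattice retracts}
\label{ssec:retracts}

The positive statement is the bundle construction of \cite{vN,Pip85}, applied to the bits $e(X_v)$.

\begin{proof}[Proof of Theorem~\ref{thm:circuits}\,i)]
Let $m/2\le m'\le m$.
There are $m'$ lists, each of $193$ indices from $\{1,\dots,m\}$, such that every set of at most $m/16$ indices holds a majority in at most $m'/64$ lists.
To see this, choose the entries at random.
A given set holds a majority in a given list with probability at most $2^{193}16^{-97}=2^{-195}$.
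So the choice fails with probability at most $2^{m+m'-195m'/64}<1$.

Represent a bit by a bundle of wires, each read through $e$.
Call the bundle good if at most $1/32$ of its wires are wrong.
A \emph{stage} takes two bundles $x,y$ of size $m$ and an operation $\circ\in\{\wedge,\vee\}$.
For each list it outputs the majority of $e(x_i)\circ e(y_i)$ over the indices $i$ in the list.
Each output is computed by its own $F$-circuit with at most $L$ gates, where $L$ depends only on $F$.
Good inputs give a good output unless more than $m'/64$ of these circuits contain an error.
For $L\varepsilon\le2^{-128}$, that event has probability at most
\[
2^{m'}(L\varepsilon)^{\lfloor m'/64\rfloor+1}\le 2^{128}L\varepsilon\,2^{-m'} .
\]

Rewrite the Boolean circuit as a monotone circuit with at most $2s$ gates, applied to the literals.
Let $m$ be the least power of two with $2^m\ge s$.
Use $m$ readings of each input as its bundle, and replace each gate by a stage with $m'=m$.
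Finish with stages that take $x=y$ and halve the bundle until one wire remains.
The total failure probability is at most $3\cdot2^{128}L\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:circuits}\,iii)]
Try every pair of characters $0,1$.
The retraction $e$ exists if and only if, for each $t\in A$, some unary polynomial fixes $0$ and $1$ and sends $t$ into $\{0,1\}$.
For sufficiency, compose such maps, each time choosing $t\notin\{0,1\}$ in the current range; the range then shrinks.

The condition on $t$ says that $(0,1,0)$ or $(0,1,1)$ lies in the closure of $(0,1,t)$ and the constant triples under the gates, applied coordinatewise.
Likewise, \AND{} and \OR{} exist if and only if $(0,0,0,1)$ and $(0,1,1,1)$ lie in the closure of $(0,0,1,1)$, $(0,1,0,1)$ and the constant quadruples.
Each closure takes at most $q^4$ rounds.
A round tries at most $(q^j)^4$ argument lists for a gate of fan-in $j$.
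\end{proof}

For the induction we need to pass to smaller alphabets.
The following notions make sense for any clone that contains the constants, whose members we also call polynomials.
A \emph{congruence} is an equivalence relation preserved by all polynomials, or equivalently by all unary ones.
If $e$ is an idempotent unary polynomial, that is $e\circ e=e$, then the maps $e\circ p$ restrict to the \emph{induced clone} on $U=e(A)$.
A congruence $\theta$ of the induced clone gives a clone on $U/\theta$.
Note that $f^{q!}$ is idempotent for every map $f:A\to A$.

\begin{lemma}[Lifting a retract]
\label{lem:lift}
If the clone on $U/\theta$ has a lattice retract, then so does the clone on $A$.
\end{lemma}

\begin{proof}
Consider systems consisting of disjoint nonempty sets $Y_0,Y_1\subseteq A$ and binary polynomials $m,j$ with range in $Y=Y_0\cup Y_1$, such that
\[
m(Y_a,Y_b)\subseteq Y_{a\wedge b},\qquad j(Y_a,Y_b)\subseteq Y_{a\vee b}.
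\]
A lattice retract of $U/\theta$ gives such a system: take its two classes, and compose its \AND{} and \OR{} with $e$ on the inputs and with its retraction on the output.
Choose a system with $|Y|$ least.

Call a unary polynomial $f$ faithful if $f(A)\subseteq Y$ and $f(Y_a)\subseteq Y_a$ for both $a$.
Then $(f(Y_0),f(Y_1),f\circ m,f\circ j)$ is again a system, so $f$ permutes $Y$.

Let $m'(x,y)$ be the result of applying $m(x,\cdot)$ to $y$ exactly $q!$ times.
For $x\in Y_1$ the map $m(x,\cdot)$ is faithful, so $m'(x,y)=y$ for all $y\in Y$.
Now fix $y\in Y_1$.
The map $m'(\cdot,y)$ is faithful, hence injective on $Y$, and it is constant on $Y_1$.
So $|Y_1|=1$.
Dually $|Y_0|=1$, and $x\mapsto m(x,x)$ is the required retraction.
\end{proof}

\subsection{Local structure of a gate set}
\label{ssec:structure}

We use two classical results about clones that contain the constants.
P\'alfy's theorem \cite{Palfy} concerns such a clone on a finite set of at least three elements, all of whose unary members are constants or permutations.
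It states that either every member depends on at most one variable, or the clone consists of the maps $\sum_i a_ix_i+b$ on a vector space over a finite field.
On two elements, Post's classification \cite{Post} adds three possibilities: the constants and conjunctions, the constants and disjunctions, or a clone containing both \AND{} and \OR.

The next lemma collects what we need from \cite[Chapters 2 and 4]{HM}.
We include its short proof.
A congruence is \emph{minimal} if it is minimal among congruences other than equality.

\begin{lemma}[Hobby and McKenzie]
\label{lem:structure}
Let $\beta$ be a minimal congruence of a clone with constants on a finite set $A$.
There are an idempotent polynomial $e$ with range $U$, and a set $N$ with $|N|\ge2$ that is the intersection of $U$ with a $\beta$-class, such that:
\begin{enumerate}[a)]
\item A unary polynomial with range in $U$ that is nonconstant on $N$ permutes $U$.
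\item Call a unary polynomial a \emph{coordinate} on the $\beta$-class $\Gamma$ if its range lies in $U$ and it maps $\Gamma$ into $N$.
The coordinates on $\Gamma$ separate its points.
\item Call $h(N)$ a \emph{link} when $h$ is a unary polynomial.
Each link lies in a $\beta$-class, and any two points of a class are joined by a chain of overlapping links.
\item The polynomials that preserve $N$ restrict to operations on $N$ of one of four types.
\emph{Unary:} each depends on at most one variable.
\emph{Affine:} $N$ is a vector space and each is affine.
\emph{Semilattice:} $N=\{0,1\}$ and each is a constant or a conjunction of variables.
\emph{Lattice:} $N=\{0,1\}$ and they include \AND{} and \OR.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a pair $(x,y)\in\beta$ proper if $x\ne y$.
The images of a proper pair under unary polynomials generate an equivalence relation.
It is a congruence inside $\beta$, so it equals $\beta$.
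Consequently, if a map is nonconstant on a class, then it separates some polynomial image of $(x,y)$ lying in that class.

Choose an idempotent polynomial $e$ that is nonconstant on some class, with range $U$ as small as possible; the identity is a candidate.
Some class meets $U$ in at least two points.
Let $N$ be this intersection, and note that $e$ maps the class onto $N$.
The first paragraph gives c), and applied to $e$ it gives b).

For a), let $f$ be such a polynomial and apply the first paragraph to $f\circ e$.
Every proper pair is sent to a proper pair by some map $f\circ e\circ h$.
By finiteness, a nonempty composition of such maps fixes a proper pair.
Its idempotent power is nonconstant on a class and has range inside $f(U)$.
Minimality gives $f(U)=U$.

Finally, by a), a unary polynomial preserving $N$ is constant or bijective on $N$, as one sees by composing it with $e$.
The theorems of P\'alfy and Post give d), after renaming the elements of $N$.
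\end{proof}

\begin{lemma}[From links to classes]
\label{lem:additive}
Let a polynomial $p$ map a product $\Gamma_1\times\dots\times\Gamma_n$ of $\beta$-classes into $N$.
In the unary type, $p$ depends on at most one variable on this product.
In the affine type, for any points $x,z$ of the product,
\[
p(x)=p(z)+\sum_i\bigl(p(z_1,\dots,x_i,\dots,z_n)-p(z)\bigr).
\]
\end{lemma}

\begin{proof}
Fix all but two variables, and let those two run over links.
This gives an operation $(s,t)\mapsto p(\dots,h(s),\dots,h'(t),\dots)$ on $N$.

In the affine type its mixed second differences vanish.
Summing along chains of links shows that all mixed second differences of $p$ vanish, which gives the formula.

In the unary type, suppose $p$ depends on $x_i$.
Then $s\mapsto p(\dots,h(s),\dots)$ is nonconstant for some link in $\Gamma_i$ and some setting of the other variables.
Moving another variable along a link leaves this function unchanged, so it is the same for all settings.
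Thus $x_i$ alone can force either of two different values of $p$.
Two distinct variables cannot both have this property.
\end{proof}

\subsection{Conditioning on a congruence}
\label{ssec:conditioning}

Fix a reset noise $(\eta,\pi)$ and put $r_0=\eta\min_a\pi(a)>0$.
Write $\pi_\Gamma$ for $\pi$ conditioned on $\Gamma$.

\begin{lemma}[Hidden resets]
\label{lem:condition}
Fix a circuit, its inputs and a congruence.
Condition on the class $\Gamma_v$ of $X_v$ for every wire $v$.
Then the $\xi_v$ are independent, and $\xi_v$ is drawn from $\pi_{\Gamma_v}$ with some probability $r_v\ge r_0$ and equals $*$ otherwise.
The number $r_v$ is determined by the gate and by the classes of $v$ and its predecessors.
If $r_v<1$, the gate maps the product of its predecessors' classes into $\Gamma_v$.
\end{lemma}

\begin{proof}
Let $I_v=1$ if the gate maps that product into $\Gamma_v$.
Otherwise it maps the product into another class, and we let $I_v=0$.
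The conditioning event says, separately for each $v$, that either $\xi_v\in\Gamma_v$, or $\xi_v=*$ and $I_v=1$.
So independence is preserved, and $r_v=\eta\pi(\Gamma_v)/(\eta\pi(\Gamma_v)+(1-\eta)I_v)$.
\end{proof}

The main step of the proof is the following.

\begin{lemma}[Local recovery]
\label{lem:local}
Suppose $F$ has no lattice retract, and let $\beta$ be a minimal congruence.
There are $C_1,c_1>0$ with the following property.
For every circuit, set $W$ and integer $R\ge1$, there is a randomized procedure that sees only the $\beta$-classes of the wires in $W_R$ and the values of the inputs in $W_R$.
For every input assignment, the law of its output is within $C_1|W|e^{-c_1R}$ of the law of $X_W$.
\end{lemma}

We prove this separately for the four types.
The \emph{view} of a run consists of the data seen by the procedure, together with $\xi_v$ for the gates in $W_{R-1}$.
By Lemma~\ref{lem:condition}, the procedure can sample these extra variables from their correct conditional law.
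There are at most $q^{q+1}$ pairs of a class $\Gamma$ and a coordinate $f$ on it, and coordinates separate points.
So it suffices, for each $w\in W$ and each such pair, to guess $f(X_w)$ from the view when $X_w\in\Gamma$, with error probability exponentially small in $R$.
The guessing rule must be the same for all inputs.
We do this in every type except the affine one, where we sample $X_W$ directly.

\subsection{Unary and affine types}
\label{ssec:abelian}

\begin{proof}[Proof of Lemma~\ref{lem:local}, unary type]
Condition on all $\beta$-classes, and start from $v_0=w$ and $f_0=f$.
Stop if $v_i$ is an input, if $r_{v_i}=1$, or if $f_i$ composed with the gate at $v_i$ is constant on the product of the predecessors' classes.
Otherwise, by Lemma~\ref{lem:additive}, that composition equals a coordinate $f_{i+1}$ of a single predecessor $v_{i+1}$, and we continue.

This path is determined by the classes.
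The view determines $f(X_w)$ if the path stops, or meets a reset gate, at an index less than $R$.
By Lemma~\ref{lem:condition}, this fails with probability at most $(1-r_0)^R$.
\end{proof}

In the affine type we follow Fourier characters backwards, as is done for noisy \textsc{xor} automata \cite{MST}.
To obtain a bound linear in $|W|$, we follow the whole space of characters at once.

\begin{proof}[Proof of Lemma~\ref{lem:local}, affine type]
Let $\ell$ be the characteristic of the field.
For a class $\Gamma$, let $\Phi(\Gamma)$ be the $\mathbb F_\ell$-span of the functions $\lambda\circ f$ on $\Gamma$, where $f$ is a coordinate and $\lambda:N\to\mathbb F_\ell$ is $\mathbb F_\ell$-linear.
This space contains the constants, separates points, and has dimension at most $q$.
For $\varphi\in\Phi(\Gamma)$ we have two facts:
\begin{itemize}
\item if a gate $g$ maps $\prod_i\Gamma_i$ into $\Gamma$, then $\varphi\circ g=\sum_i\varphi_i(x_i)$ there, with $\varphi_i\in\Phi(\Gamma_i)$, by Lemma~\ref{lem:additive};
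\item if $h:N\to\Gamma$ is the restriction of a polynomial, then $\varphi\circ h$ is $\mathbb F_\ell$-affine.
\end{itemize}

Write $\pi_\Gamma$ as a mixture of the laws of $h(Z)$, where $Z$ is uniform on $N$ and $h$ ranges over all these restrictions, each with positive weight.
This is possible because the constant maps are among them and $\pi$ has full support.
Now condition on all classes.
Each gate $v$ independently has a \emph{mode}, either $*$ or a map $h:N\to\Gamma_v$.
In the latter case $X_v=h(Z_v)$, with independent uniform $Z_v$.
Each such $h$ has probability at least some constant $a>0$.

A \emph{form} is a function $\psi(x)=\sum_v\varphi_v(x_v)$ with $\varphi_v\in\Phi(\Gamma_v)$.
It \emph{involves} $v$ if $\varphi_v$ is nonconstant.
Let $S$ initially be the space of forms involving only wires of $W$.
Go through the gates in reverse topological order.
If some form of $S$ involves $v$, we \emph{visit} $v$, reveal its mode, and update $S$ as follows.
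\begin{itemize}
\item In mode $*$, substitute the gate's function of its predecessors for $x_v$ in every form.
\item In mode $h$, discard the forms for which $\varphi_v\circ h$ is nonconstant.
In the others, replace $\varphi_v$ by the constant $\varphi_v\circ h$.
\end{itemize}
In both cases $S$ remains a vector space of forms.

Condition also on the modes.
A retained form keeps its value $\psi(X)$.
A discarded form has $\psi(X)$ uniform on $\mathbb F_\ell$, because the other wires it involves do not depend on $Z_v$.
At the end, the retained forms involve only inputs.
So the exploration and the input values determine $\E\,e^{2\pi i\psi(X)/\ell}$ for every initial form $\psi$.
By Fourier inversion they determine the conditional law of $X_W$.

Our procedure samples the modes in $W_{R-1}$, explores, and outputs a sample from this law.
It gives up if it needs to visit a gate at distance $R$ or more.
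Its error is therefore at most $T_R$, where $T_j$ is the expected number of visited gates at distance at least $j$ in the full exploration.

Let $d_j$ be the dimension of $S$ modulo its subspace of forms involving no wire at distance at least $j$.
Initially $d_0\le q|W|$, and $d_j=0$ for $j\ge1$.
A visit to $v$ affects $d_j$ as follows.
\begin{itemize}
\item If $v$ has distance at most $j-2$, no term at distance at least $j$ changes, so $d_j$ does not increase.
\item If $v$ has distance $j-1$, then $d_j$ increases by at most $q$, since the forms not involving $v$ are unchanged and have codimension at most $q$.
\item If $v$ has distance at least $j$, the subspace being factored out is retained unchanged, so $d_j$ does not increase.
Moreover, a nonconstant $\varphi_v$ is nonconstant on some link.
So with conditional probability at least $a$ some form is discarded, and then $d_j$ decreases.
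\end{itemize}
Since $d_j\ge0$ at the end, taking expectations gives $aT_0\le q|W|$ and $aT_j\le q(T_{j-1}-T_j)$ for $j\ge1$.
Hence
\[
T_R\le\frac{q|W|}{a}\Bigl(\frac{q}{q+a}\Bigr)^R. \qedhere
\]
\end{proof}

\subsection{Short certificates}
\label{ssec:certificates}

The remaining types use events that have a unique explanation whenever they occur.
The definition is related to Berry's stable functions \cite{Berry}.

Fix a set $E\subseteq A^2$.
An \emph{arrow} is a pair $(h(a_0),h(a_1))$, with $(a_0,a_1)\in E$ and $h$ a unary polynomial.
The equivalence relation $\gamma$ generated by the arrows is a congruence.
Two points of $A^n$ are adjacent if they differ in one position, by an arrow in either direction.
Components of subsets of $A^n$ refer to this graph.

\begin{definition}[Stable sets]
A set $B\subseteq A^n$ is \emph{stable} if, for all $(a_0,a_1),(b_0,b_1)\in E$ and all $n$-tuples $h$ of binary polynomials, the Boolean function
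\[
(s,t)\longmapsto \mathbf 1[h(a_s,b_t)\in B]
\]
is one of $0$, $1$, $s$, $t$, $s\wedge t$.
\end{definition}

Intersections of stable sets are stable, and so are their preimages under tuples of polynomials.
Also, moving one entry forwards along an arrow never leaves a stable set.

\begin{lemma}
\label{lem:box}
Every component of a stable set $B\subseteq A^n$ is a product of stable subsets of $A$.
In particular, the $\gamma$-classes are stable.
\end{lemma}

\begin{proof}
If $h(a_s,b_t)\in B$, then we can reach $h(a_1,b_1)$ inside $B$ by following arrows one position at a time.
So those of the four points that lie in $B$ all lie in one component.
It follows that every component $B'$ is stable.

None of the five allowed functions equals $1$ at exactly three points.
Hence, in a path inside $B$, consecutive steps in different positions can be interchanged.
Given $y,z\in B'$, reorder a path from $z$ to $y$ so that the steps in position $i$ come first.
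This shows that $(z_1,\dots,y_i,\dots,z_n)\in B'$, so $B'$ is a product.
Its $i$th factor is its preimage under $x\mapsto(z_1,\dots,x,\dots,z_n)$, and so is stable.
\end{proof}

Let $w$ be a wire and $B\subseteq A$ a stable set.
Consider a run with $X_w\in B$, and let $\Gamma_v$ be the $\gamma$-class of $X_v$.
We construct stable sets $B_v$ with $X_v\in B_v\subseteq\Gamma_v$.
Start with $B_w=B\cap\Gamma_w$, and $B_v=\Gamma_v$ for $v\ne w$.
Go through the gates in a fixed reverse topological order.
Call $v$ \emph{active} if $B_v\ne\Gamma_v$ when it is reached.
If $v$ is active and not reset, and $g$ is its function, take the component of $g^{-1}(B_v)$ containing the actual arguments of $v$.
Intersect the set of each predecessor with the corresponding factor of this component.

The \emph{certificate} of the run records the active gates, which of them are reset, and the chosen components.
Its \emph{size} is the number of active gates.
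By construction,
\begin{equation}
\label{eq:forward}
\text{an active gate $v$ that is not reset maps its predecessors' final sets into } B_v .
\end{equation}

\begin{lemma}[Certificates are short]
\label{lem:cert}
There is $\lambda>1$, depending only on $F$, $E$ and the noise, such that the following hold for $w\in W$.
\begin{enumerate}[a)]
\item For every input, the probability that $X_w\in B$ with a certificate of size at least $R$ is at most $\lambda^{-R}$.
\item Suppose a run has $X_w\in B$ with a certificate of size less than $R$.
Then there are gates $z_1,\dots,z_m\in W_R$ and a polynomial $P$ mapping $\prod_i\Gamma_{z_i}$ into $B$, such that $X'_w=P(X'_{z_1},\dots,X'_{z_m})$ in every run $X'$ with the same view.
\end{enumerate}
\end{lemma}

\begin{proof}
For a), fix the input and condition on all $\gamma$-classes.
By Lemma~\ref{lem:condition} we are in a product probability space.
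For each certificate $\kappa$ that occurs in this space, let $\mathcal E_\kappa$ be the event that every active gate $v$ of $\kappa$ has $\xi_v\in B_v$ or $\xi_v=*$, according as $\kappa$ says it is reset or not.

On $\mathcal E_\kappa$, every wire has its value in $B_v$.
This holds for the inputs because $\kappa$ occurs with the given input, and for inactive gates by the conditioning.
For active gates it follows by induction from \eqref{eq:forward}.
The backward construction then chooses the components recorded in $\kappa$.
So $\mathcal E_\kappa$ is exactly the event that the certificate is $\kappa$, and these events are disjoint.

We now change the measure so that every active gate gains probability.
Let $t=\min_a\pi(a)/q$.
For each class $\Gamma$, obtain a distribution $\pi'_\Gamma$ from $\pi_\Gamma$ by moving mass $t$ along every arrow between distinct points of $\Gamma$.
No arrow leaves a nonempty proper stable subset $B'$ of $\Gamma$.
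At least one enters it, since $\Gamma$ is connected.
Therefore
\[
\pi'_\Gamma(B')\ge\pi_\Gamma(B')+t\ge(1+t)\,\pi_\Gamma(B').
\]
Choose $\lambda>1$ so that $(1-(\lambda-1)/r_0)(1+t)\ge\lambda$.
Let $\Pr'$ be the product measure in which $\xi_v=*$ with probability $\lambda(1-r_v)$, and $\xi_v$ is otherwise drawn from $\pi'_{\Gamma_v}$.
It lives on the same space, and its reset probability is
\[
1-\lambda(1-r_v)\ge r_v\bigl(1-(\lambda-1)/r_0\bigr)>0.
\]
Each condition defining $\mathcal E_\kappa$ is thus at least $\lambda$ times as likely under $\Pr'$.
Writing $|\kappa|$ for the size, we get
\[
\sum_\kappa\lambda^{|\kappa|}\Pr[\mathcal E_\kappa]\le\sum_\kappa{\Pr}'[\mathcal E_\kappa]\le1,
\]
which proves a).

For b), each active gate other than $w$ is a predecessor of an active gate.
So the active gates lie in $W_{R-1}$, and their predecessors lie in $W_R$.
Let $z_1,\dots,z_m$ be the inactive gates among $w$ and these predecessors.
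Treat their values as variables, fix the inputs and the reset active gates at their actual values, and evaluate the other active gates in order.
The value at $w$ is a polynomial $P$, and the same evaluation is valid in every run with this view.
By \eqref{eq:forward}, $P$ maps $\prod_i\Gamma_{z_i}$ into $B$.
\end{proof}

\subsection{Semilattice and lattice types}
\label{ssec:nonabelian}

\begin{proof}[Proof of Lemma~\ref{lem:local}, semilattice type]
Take $E=\{(0,1)\}$, so that $\gamma=\beta$.
For a coordinate $f$ on $\Gamma$, the set $B=\{x\in\Gamma:f(x)=1\}$ is stable.
Indeed, a binary polynomial $h$ maps $N^2$ into a single class.
If that class is $\Gamma$, then $f\circ h$ preserves $N$, so it is a constant or a conjunction there.
Otherwise $h(N^2)$ misses $B$.

Guess $f(X_w)=1$ exactly when some run with the observed view has $X_w\in B$ with a certificate of size less than $R$.
By Lemma~\ref{lem:cert}\,b), a guess of $1$ is always correct.
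By Lemma~\ref{lem:cert}\,a), the error probability is at most $\lambda^{-R}$.
\end{proof}

In the lattice type, the gates can correct errors within $N$.
We show that they must nevertheless depend on a stable event, which has a short certificate.
This is the only type in which the absence of a lattice retract is used.

\begin{lemma}
\label{lem:guard}
Suppose $\beta$ has lattice type and $F$ has no lattice retract.
Then there is $E\subseteq A^2$ such that $U$ lies in one $\gamma$-class, and each $u\in N$ belongs to a stable set $O_u$ with $U\not\subseteq O_u$.
\end{lemma}

\begin{proof}
Fix $u\in N$.
Take a polynomial $j$ with range in $U$ that acts on $N$ as \OR{} if $u=0$, and as \AND{} if $u=1$.
The maps $j(\cdot,u)$ and $j(u,\cdot)$ fix $N$ pointwise, so they permute $U$ by Lemma~\ref{lem:structure}\,a).
Their inverses on $U$ are powers of them.
Composing the two arguments of $j$ with these inverses, we may assume that
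\begin{equation}
\label{eq:neutral}
j(x,u)=j(u,x)=x\qquad(x\in U).
\end{equation}

Let $\theta$ be a maximal proper congruence of the induced clone on $U$, and use bars for passage to $\bar U=U/\theta$.
The relation with a single class is a minimal congruence of $\bar U$.
Apply Lemma~\ref{lem:structure} to it, and let $M$ be the set playing the role of $N$.
These choices are made independently of $u$.
As there is only one class, $M$ is the whole range of an idempotent polynomial of $\bar U$.
By Lemma~\ref{lem:lift}, it cannot have lattice type.

Links connect $\bar U$, so there is a unary polynomial $h$ of $\bar U$, nonconstant on $M$, with $h(s_0)=\bar u$ for some $s_0\in M$.
Choose a coordinate $\chi:\bar U\to M$ such that $\chi\circ h$ is nonconstant on $M$.
By \eqref{eq:neutral}, the operation $b(s,t)=\chi(\bar j(h(s),h(t)))$ on $M$ satisfies
\begin{equation}
\label{eq:b}
b(s,s_0)=b(s_0,s)=\chi(h(s)).
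\end{equation}
It depends on both variables, so $M$ does not have unary type.

Suppose $M$ has affine type, in characteristic $\ell$.
By Lemma~\ref{lem:additive} and \eqref{eq:neutral}, every coordinate $\chi'$ satisfies $\chi'(\bar j(x,y))=\chi'(x)+\chi'(y)-\chi'(\bar u)$.
Define $f_1=e$ and $f_{n+1}(x)=j(e(x),f_n(x))$.
Then $\chi'(\bar f_\ell(x))=\chi'(\bar u)$ for all $x$ and $\chi'$, so $\bar f_\ell$ is constant.
But $f_\ell$ fixes $N$ pointwise and therefore permutes $U$.
This contradicts $|\bar U|\ge2$.

So $M=\{0',1'\}$ has semilattice type, and $b$ is the conjunction.
Equation \eqref{eq:b} forces $s_0=1'$ and $\chi(h(s))=s$ on $M$.
Thus $\chi(\bar u)=1'$, and $\chi$ also takes the value $0'$.
Put
\[
E=\{(x,y)\in U^2:\ \bar x=\bar y\ \text{ or }\ (\bar x,\bar y)=(0',1')\},\qquad
O_u=\{x\in A:\chi(\overline{e(x)})=1'\}.
\]
Then $u\in O_u$ and $U\not\subseteq O_u$.
The arrows include $\theta$ and a lift of every link of $\bar U$, so $U$ lies in one $\gamma$-class.

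Finally, let $p$ be a binary polynomial of $A$.
In the test for stability of $O_u$, each argument of $\chi\circ\overline{e\circ p}$ is either fixed or runs from $0'$ to $1'$.
The resulting operation on $M$ is a constant or a conjunction, so $O_u$ is stable.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}, lattice type]
Take $E$ from Lemma~\ref{lem:guard}.
Since $(0,1)\in\gamma$, we have $\beta\subseteq\gamma$.
Let $f$ be a coordinate on a $\beta$-class, and consider a run with $X_w$ in that class and $f(X_w)=u$.
Then $X_w$ lies in the stable set $B=f^{-1}(O_u)$.
Suppose its certificate has size less than $R$.
We claim that every run with the same view also has $f(X_w)=u$.

Take $P$ and $z_1,\dots,z_m$ from Lemma~\ref{lem:cert}\,b).
It suffices to show that $f\circ P$ is constant on the product of the $\beta$-classes of the $X_{z_i}$.
Suppose not.
By Lemma~\ref{lem:structure}\,c), some polynomial
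\[
\phi(s)=f\bigl(P(x_1,\dots,h(s),\dots,x_m)\bigr)
\]
is nonconstant on $N$, where $h(N)$ and the other arguments lie in their respective $\beta$-classes.
So $\phi$ permutes $U$.
But $U$ lies in one $\gamma$-class, so $h(U)$ lies in the same $\gamma$-class as $h(N)$.
The property of $P$ then gives $\phi(U)\subseteq O_u$, contradicting $U\not\subseteq O_u$.
This proves the claim.

Guess $u$ if some run with the observed view has $f(X_w)=u$ with such a short certificate, and guess arbitrarily if there is none.
By the claim and Lemma~\ref{lem:cert}\,a), the error probability is at most $2\lambda^{-R}$.
\end{proof}

\subsection{Proving Theorem~\ref{thm:circuits}}
\label{ssec:proof1}

\begin{proof}[Proof of Theorem~\ref{thm:circuits}\,ii)]
We use induction on $|A|$, the case of one character being trivial.
Let $\beta$ be a minimal congruence.
The $\beta$-classes of the wires form a circuit over $A/\beta$, again with reset noise.
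Its gate set has no lattice retract, by Lemma~\ref{lem:lift} with $U=A$.
So it is forgetful, with some constants $C_2,c_2$.

Let two input assignments agree at distance less than $D$ from $W$, and let $1\le R<D$.
They agree in $W_R$, and every input where they differ has distance at least $D-R$ from $W_R$.
Apply the procedure of Lemma~\ref{lem:local} to both.
A common procedure cannot increase total variation distance, so the two laws of $X_W$ are within
\[
2C_1|W|e^{-c_1R}+C_2k^{R+1}|W|e^{-c_2(D-R)} .
\]
Take $R=\lfloor aD\rfloor$ with $a=c_2/(2c_2+2\ln k)$.
Both terms then decay exponentially in $D$.
Enlarging $C$ covers the values of $D$ for which $R=0$.
\end{proof}

\subsection{Examples}

\begin{remark}[Error signaling]
Extend Boolean \textsc{nand} to $\{0,1,2\}$ by returning the flag $2$ whenever an argument is $2$.
Without noise this gate is universal for Boolean computation.
However, a polynomial returns $2$ whenever a variable on which it depends equals $2$.
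So a two-character retract must contain $2$, and cannot carry both \AND{} and \OR.
This gate tolerates no noise.

In contrast, the gate \den{} of \cite{THC} has a positive threshold on its own.
Write it as $x\cdot y$; it is commutative and idempotent, with $0\cdot1=2$ and $x\cdot2=x$.
Then $(x\cdot1)\cdot0$ is a retraction onto $\{0,2\}$.
With $2$ read as true, $x\cdot y$ is \AND{} and $((x\cdot1)\cdot(y\cdot1))\cdot0$ is \OR.
\end{remark}

The next corollary uses the commutator technique of \cite{MR,Barrington}.

\begin{corollary}
\label{cor:groups}
Circuits of multiplication gates over a finite group $G$, with constants, have a positive threshold if and only if $G$ is not solvable.
\end{corollary}

\begin{proof}
Let $G$ be solvable and let $a\ne b$.
Choose a term $H$ of the derived series with $a^{-1}b\in H\setminus H'$.
For a binary polynomial $p$ and $x,y\in H$, we have $p(ax,ay)\equiv p(a,a)\phi(x)\psi(y)$ modulo $H'$, where $\phi(x)$ and $\psi(y)$ are products of conjugates of $x$ and of $y$.
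So $p(a,a)=p(a,b)=p(b,a)=a$ implies $p(b,b)\in aH'$.
Hence no pair of characters carries an \AND.

If $G$ is not solvable, some quotient has a nonabelian minimal normal subgroup $H$.
By Lemma~\ref{lem:lift} we may work in that quotient.
For $x,y\in H$ with $x\ne1$, some product of conjugates of the variable maps $x$ to $y$.
Denote this polynomial by $\rho_{x\to y}$; it fixes $1$ and preserves $H$.
Fix $b\in H\setminus\{1\}$ and $c,d\in H$ with $[c,d]\ne1$, and let $\rho=\rho_{[c,d]\to b}$.
On $\{1,b\}$, the polynomial $bx^{-1}$ is \textsc{not} and $\rho([\rho_{b\to c}(x),\rho_{b\to d}(y)])$ is \AND.

The center of $H$ is trivial, so $[b,z]\ne1$ for some $z\in H$.
Then $\rho_{[b,z]\to b}([x,z])$ fixes $1$ and $b$ and has range in $H$.
For $t\in H\setminus\{1,b\}$, the polynomial $\rho([\rho_{b\to c}(x),\rho_{t^{-1}b\to d}(t^{-1}x)])$ fixes $1$ and $b$ and sends $t$ to $1$.
Composing these maps as in the proof of Theorem~\ref{thm:circuits}\,iii) gives a retraction onto $\{1,b\}$.
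\end{proof}

\begin{remark}[Cellular automata]
Consider a cellular automaton, in any dimension, whose local rule has no lattice retract.
Apply Theorem~\ref{thm:circuits}\,ii) to its space-time circuit under any reset noise.
The laws of a finite set $W$ of cells at time $t$, from any two initial configurations, are within $C|W|e^{-ct}$.
So the noisy automaton is exponentially ergodic.
For this kind of noise, the statement includes the \textsc{xor} and spreading rules of \cite{MST}, as well as every rule given by a word over a solvable group.
\end{remark}

\section{Reliable computation by formulas}
\label{sec:formulas}

A formula is a circuit, so a lattice retract is still necessary.
We now show that no effective condition is both necessary and sufficient.
All noise in this section is symmetric, and $\eta=q\varepsilon/(q-1)$.

\begin{theorem}
\label{thm:formulas}
No algorithm decides, given a finite alphabet and a finite gate set $F$, whether $F$-formulas with constants have a positive threshold.
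It is also undecidable whether they compute reliably at some $\varepsilon\in(0,(q-1)/q]$.
\end{theorem}

Section~\ref{ssec:latin} identifies randomness that a formula cannot remove.
Section~\ref{ssec:gates} uses it to build gates that simulate a probabilistic automaton.
Sections~\ref{ssec:yes} and \ref{ssec:no} analyze the two possible outcomes.

\subsection{Randomness that cannot be removed}
\label{ssec:latin}

\begin{lemma}
\label{lem:latin}
Suppose every gate is a bijection in each argument when the others are fixed.
If a formula has a path of $D$ gates ending at its output, then the output is within $(1-\eta)^D$ of uniform.
In particular, such formulas are forgetful.
\end{lemma}

\begin{proof}
Condition on which gates of the path are reset, and on all values entering the path.
In a formula these values are independent of the noise on the path.
If some gate of the path is reset, the output is a bijective function of the last reset value, and hence is uniform.
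\end{proof}

\begin{remark}[A universal set whose formulas tolerate no noise]
\label{rem:five}
Let $F$ consist of addition mod $5$ and all permutations of $\mathbb F_5$.
Cubing is a permutation, and
\[
x^2=2\bigl((x+1)^3-x^3-3x-1\bigr),\qquad xy=3\bigl((x+y)^2-x^2-y^2\bigr).
\]
So $F$ is universal.
Its circuits have a positive threshold by Theorem~\ref{thm:circuits}, while its formulas are forgetful by Lemma~\ref{lem:latin}.
These gates are pseudo-additive and symmetric noise preserving in the terminology of \cite{THC}.
The example thus corrects the statement there that such gates cannot be universal: those classes are not closed under identification of variables.
\end{remark}

\subsection{Automaton gates}
\label{ssec:gates}

We reduce from the following undecidable problem \cite{CL}, in the form given in \cite[Theorem 1]{Rote}.
The input is a probabilistic automaton with transition probabilities in $\{0,\frac12,1\}$, a start state $y_0$, and a single accepting state $y_1\ne y_0$.
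The question is whether some word is accepted with probability greater than $1/2$.

Let the automaton have $d$ states.
On reading a letter $\sigma$, it applies one of two maps $\tau_{\sigma,0},\tau_{\sigma,1}$, chosen uniformly.
Let $V(y)$ be the supremum over all words, including the empty one, of the acceptance probability from $y$.
Then
\begin{equation}
\label{eq:V}
V(y_1)=1,\qquad V(\tau_{\sigma,0}(y))+V(\tau_{\sigma,1}(y))\le2V(y).
\end{equation}
The set $Q=\{y:V(y)>0\}$ is computable by graph search, and $V\ge2^{-d}$ on $Q$.
We may assume $y_0\in Q$, since otherwise the answer is no.

Put $k=2^{d+1}$, and let $\mathbb F$ be the field with $2k$ elements.
Fix distinct nonzero $a_0,\dots,a_k\in\mathbb F$, and distinct $c_0,\dots,c_3\in\mathbb F$.
A character is a pair $(T,s)$, consisting of a set $T\subseteq Q$ of \emph{tokens} and a \emph{label} $s\in\mathbb F$.
Every gate has $k+1$ arguments $(T_0,s_0),\dots,(T_k,s_k)$ and outputs the label $\sum_is_i$.
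Its \emph{coin} is $\sum_ia_is_i$.
It ignores $T_0$, and we write $T=T_1\cup\dots\cup T_k$.
Table~\ref{tab:gates} gives its output tokens.
Let $F$ be this gate set.

\begin{table}[h]
\caption{Output tokens of the automaton gates. In all cases not listed, the output has no tokens.}
\label{tab:gates}
\begin{tabular}{|l|l|l|}
\hline
Gate & Condition & Output tokens\\ \hline\hline
$\textsc{step}_\sigma$ & the coin is $c_b$, with $b\in\{0,1\}$ & $\tau_{\sigma,b}(T)\cap Q$\\ \hline
\textsc{restart} & $y_1\in T$ and the coin is one of $c_0,\dots,c_3$ & $\{y_0\}$\\ \hline
\textsc{both} & $y_0\in T_1\cap T_2$ and the coin is $c_0$ & $\{y_0\}$\\ \hline
\end{tabular}
\end{table}

The labels alone form a formula of noisy additions, so Lemma~\ref{lem:latin} applies to them.

\subsection{Amplification}
\label{ssec:yes}

\begin{lemma}
\label{lem:yes}
If $V(y_0)>1/2$, then $F$-formulas have a positive threshold.
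\end{lemma}

\begin{proof}
Feed argument $0$ of every gate in the construction from its own long chain of gates on constants.
For any finite formula and any $\eta>0$, Lemma~\ref{lem:latin} lets us make the labels of these chains jointly as close to uniform as we wish.
We may therefore analyze the construction with independent uniform coins, and we do not count the chains among its gates.
Unused arguments receive constants without tokens.
For fixed coins, every gate is monotone in its token sets.

Let $\sigma_1\cdots\sigma_n$ be accepted with probability $\alpha>1/2$.
The \emph{amplifier} is the complete $k$-ary tree whose levels, from the leaves up, are $\textsc{step}_{\sigma_1},\dots,\textsc{step}_{\sigma_n},\textsc{restart}$.
Suppose it has no resets, and each leaf independently carries $\{y_0\}$ with probability $p$ and no tokens otherwise.
Let $G(p)$ be the probability that the output contains $y_0$.
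Then $G$ is a polynomial, nondecreasing on $[0,1]$, with
\[
G(0)=0,\qquad G'(0)=k^{n+1}\cdot k^{-n}\alpha\cdot\frac2k=2\alpha>1 .
\]
Choose $p_*\in(0,1)$ with $G(p)>p$ on $(0,p_*]$.
The iterates of $G$ from any $p>0$ eventually exceed $p_*$.

Represent $1$ by a signal that contains $y_0$ with probability at least $p_*$.
Represent $0$ by a signal that has a token with probability at most $\delta$, chosen below.
To combine signals $x$ and $y$, apply \textsc{both} to two independent copies of $x$, and likewise to two copies of $y$.
For \AND, feed the two results to another \textsc{both} gate.
For \OR, feed them to two leaves of an amplifier.
Follow this by $m$ rounds of the amplifier, each on independent copies of the previous result.

Suppose the logical result is $1$ and there are no resets in this construction.
Before the $m$ rounds, $y_0$ is present with probability at least some constant $p_1>0$.
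Fix $m$ so that $G^m(p_1)>p_*$, and let $L$ bound the number of gates in either construction.
With resets, the output contains $y_0$ with probability at least $G^m(p_1)-L\eta$.
This is at least $p_*$ for small $\eta$.

Suppose the logical result is $0$.
A token can reach the output only if there is a reset, or if one of the first \textsc{both} gates receives tokens on two independent copies of a signal representing $0$.
This has probability at most $L\eta+L\delta^2$.
For $\delta=2L\eta$ and $\eta\le1/(4L^2)$, that is at most $\delta$.

So the representation is preserved through any monotone formula.
Supply each input bit together with its negation, using the characters $(\{y_0\},0)$ for $1$ and $(\emptyset,0)$ for $0$.
For all sufficiently small $\eta$, every Boolean function is then computed with $\Delta=p_*/2$.
\end{proof}

\subsection{Decay}
\label{ssec:no}

A general formula need not use independent coins.
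It can use constants to correlate the coins of consecutive gates.
The next proof shows that the branching lost in doing so outweighs the gain.

\begin{lemma}
\label{lem:no}
If $V(y_0)\le1/2$, then $F$-formulas are forgetful for every $0<\eta\le1$.
\end{lemma}

\begin{proof}
The case $\eta=1$ is trivial, so let $\eta<1$.
View the formula as a tree, and take two assignments that agree on the leaves at depth less than $D$.
Let $0\le j<D$.
A \emph{seed} is a wire at depth $j$ with a changed leaf below it.
There are at most $(k+1)^j$ seeds.
By Lemma~\ref{lem:latin}, the label of each is within $(1-\eta)^{D-j}$ of uniform under either assignment.
Modify the law of each seed so that its label is exactly uniform.
Over both assignments, this costs at most $2(k+1)^j(1-\eta)^{D-j}$ in total variation.
Couple the two runs so that the seeds have the same labels, and all noise outside the seeds' subformulas is the same.
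Above the seeds, the two runs then have identical labels and coins.

A \emph{route} is a path from a seed to the output that enters no gate through argument $0$.
Call a wire \emph{live} if it lies on a route.
By induction from the seeds, every live wire has a uniform label.
For a route $v_0,\dots,v_j$, let $n_i\in\{1,\dots,k\}$ be the number of live arguments of $v_i$.
Considering a walk down from the output that chooses live arguments uniformly gives
\begin{equation}
\label{eq:kraft}
\sum_{\text{routes}}\ \prod_{i=1}^j\frac1{n_i}\le1 .
\end{equation}

Say that a gate \emph{carries} a single token according to Table~\ref{tab:gates}, where \textsc{both} carries $y_0$ to $y_0$ whenever its coin is $c_0$.
A token that is not carried dies, and we give it the value $V=0$.
If a token is present at a gate's output in only one run, then the gate is not reset, and it carried that token from one present at an argument $i\ge1$ in only one run.
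Hence the final outputs differ only if some route has no reset and carries some starting token $y\in Q$ all the way.

A gate whose coin is uniform and independent of an incoming token $y$ lets it survive with probability at most $2/k$.
By \eqref{eq:V} and $V(y_0)\le1/2$, the outgoing token $y'$ satisfies
\begin{equation}
\label{eq:drift}
\E\,V(y')\le V(y)/k .
\end{equation}

Fix a route and a starting token.
Condition on no reset at $v_1,\dots,v_j$, which has probability $(1-\eta)^j$, and on the labels of the arguments of these gates that are not live.
The labels of $v_0$ and of the live arguments off the route remain independent and uniform.
Since the $a_i$ are distinct and nonzero, we have the following.
\begin{itemize}
\item If $n_i\ge2$, the coin of $v_i$ is uniform, independently of all labels entering earlier gates of the route.
\item If $n_i\ge3$, the pair formed by its coin and its output label is uniform on $\mathbb F^2$, with the same independence.
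\item If $n_i=1$, its coin is a fixed bijective function of the label of $v_{i-1}$.
\end{itemize}

Let $Z_i$ be $n_1\cdots n_i$ times the value $V$ of the token at $v_i$.
After any initial stretch of gates with $n_i=1$, we have $Z_i\le1$.
Cut the rest of the route into blocks.
Each block is a gate with $n_i=n\ge2$, followed by a maximal stretch of gates with one live argument.
Such a stretch can multiply the value of a token by at most $2^d$.
Given the past, a block multiplies $Z$ in expectation by at most
\[
\begin{cases}
n/k & \text{if it has one gate},\\
(2/k)\,2^d & \text{if it is longer and } n=2,\\
(n/k)(2/k)\,2^d & \text{if it is longer and } n\ge3.
\end{cases}
\]
Each bound uses \eqref{eq:drift} for the first gate.
The last also uses that the second gate's coin is uniform and independent of the first coin and the past.
All three bounds are at most $1$, because $k=2^{d+1}$.

Thus $\E Z_j\le1$, and the token survives with conditional probability at most $2^d/(n_1\cdots n_j)$.
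Sum over starting tokens and routes, using \eqref{eq:kraft}.
The two original output laws are within
\[
d\,2^d(1-\eta)^j+2(k+1)^j(1-\eta)^{D-j}.
\]
For $j=\lfloor aD\rfloor$ and a sufficiently small $a>0$, both terms decay exponentially in $D$.
\end{proof}

\subsection{Proving Theorem~\ref{thm:formulas}}

\begin{proof}[Proof of Theorem~\ref{thm:formulas}]
The gate set $F$ is computable from the automaton.
If some word is accepted with probability greater than $1/2$, then $F$-formulas have a positive threshold by Lemma~\ref{lem:yes}.
Otherwise, by Lemma~\ref{lem:no}, they compute reliably at no $\varepsilon\in(0,(q-1)/q]$.
An algorithm for either question in the theorem would therefore decide the automaton problem.
\end{proof}

\section{Concluding Remarks}
\label{sec:end}

Theorem~\ref{thm:circuits} shows that von Neumann's construction accounts for every positive circuit threshold over a finite alphabet.
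If a gate set with constants computes reliably at even one strength $0<\varepsilon\le(q-1)/q$, then it can simulate Boolean majority voting exactly, and the classical construction works for all small $\varepsilon$.
Error signaling can raise a threshold, as in \cite{THC}, but a threshold exists only if the gates can also clear every flag.
For formulas, randomness that accumulates on the wires cannot always be removed, and Theorem~\ref{thm:formulas} shows that its effect cannot be predicted by an algorithm.

Several questions remain.
The negative part of Theorem~\ref{thm:circuits} also holds without constants, but we have not classified gate sets in that setting.
Our proofs use reset noise; other channels may supply operations that the gates lack, and the criterion would have to include them.
We have not optimized the dependence of the forgetting rate on $\varepsilon$ and $q$.
Finally, the alphabet and the fan-in in Theorem~\ref{thm:formulas} grow with the automaton, and it would be interesting to know whether the problem is already undecidable for two-input gates.

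\end{document}
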